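# Misspecified Phase Retrieval under Unknown Log-Concave Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

In misspecified phase retrieval, a response $Y$ depends on $\mathbf X\in\mathbb R^d$ through an unknown link applied to $\mathbf X^\top\boldsymbol\beta^*$. One knows only that $\boldsymbol\beta^*$ is $s$-sparse and that $\mathrm{Cov}(Y,(\mathbf X^\top\boldsymbol\beta^*)^2)\ge c_0>0$. For Gaussian designs, the rate $\sqrt{s\log d/n}$ is attainable in polynomial time once $n\gtrsim c_0^{-2}s^2\log d$. We determine what happens when the design is an arbitrary, unknown log-concave law. The same rate remains attainable in polynomial time, uniformly over designs and over all measurable links. The constant $c_0$, however, moves into the exponent of the sample size. For bounded responses our procedure needs $s^{O(1/c_0)}\log d$ observations, and we prove that low-degree polynomials and statistical query algorithms need $s^{\Omega(1/c_0)}$, even for designs close to Gaussian. If the link is increasing in $|\mathbf X^\top\boldsymbol\beta^*|$, then order $s^2\log d$ observations suffice.

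## 1 Introduction

Many instruments report a distorted function of the magnitude of a linear measurement, and the distortion is seldom known. Such data are naturally described by a single index model (SIM),

$$Y=f(\mathbf X^\top\boldsymbol\beta^*,\varepsilon),\tag{1.1}$$

in which $f$ is unknown, $\varepsilon$ is independent of $\mathbf X$, and $\boldsymbol\beta^*\in\mathbb R^d$ is an $s$-sparse unit vector. Neykov, Wang and Liu [25] call (1.1) a *misspecified phase retrieval* (MPR) model when $Y$ has light tails and

$$\mathrm{Cov}\big(Y,(\mathbf X^\top\boldsymbol\beta^*)^2\big)\ge c_0>0.\tag{1.2}$$

For $\mathbf X\sim\mathcal N(0,\mathbf I_d)$ they give a polynomial-time estimator with

$$\min_\pm\|\widehat{\boldsymbol\beta}\pm\boldsymbol\beta^*\|_2\lesssim\sqrt{s\log d/n}\qquad\text{whenever}\qquad n\gtrsim c_0^{-2}s^2\log d.\tag{1.3}$$

No smoothness or monotonicity of $f$ is involved. The estimator is thus agnostic about the link, but it relies heavily on the design, because both of its steps use the independence of orthogonal Gaussian projections. For other designs these steps can be biased. This paper asks how much of (1.3) follows from (1.2) when the design is also unknown.

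**Contributions.** Our first result is that the rate in (1.3) survives. For every well-conditioned log-concave design and every bounded response satisfying (1.2), a single polynomial-time procedure achieves

$$\min_\pm\|\widehat{\boldsymbol\beta}\pm\boldsymbol\beta^*\|_2\lesssim\sqrt{s\log d/n}\qquad\text{whenever}\qquad n\gtrsim s^{k}\log d,\quad k=O(1/c_0).$$

The link need only be measurable, and the constants are uniform over links and designs. We know of no earlier root-$n$ guarantee, even in fixed dimension, that covers all measurable links under an unknown non-elliptical design.

Our second result is that the exponent $1/c_0$ has the right order. We construct MPR models with nearly Gaussian designs which imitate a Gaussian MPR model whose index is $45^\circ$ away. Low-degree polynomials and statistical query (SQ) algorithms cannot tell them apart with fewer than $s^{\Omega(1/c_0)}$ observations. The obstruction is computational, since exhaustive search succeeds with $O(s\log d)$ observations.

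Finally, for $Y=h(|\mathbf X^\top\boldsymbol\beta^*|)+\varepsilon$ with increasing $h$, the leading example of [25], the exponent stays equal to two. In that case Gaussianity can be dropped at the price of constants.

**Related Work.** Under Gaussian designs, the Lasso handles links with $\mathrm{Cov}(Y,\mathbf X^\top\boldsymbol\beta^*)\neq0$ [26]. The MPR class, which has its roots in principal Hessian directions [20], is treated in [25, 28, 31]. The generative exponent of [9] now describes the Gaussian problem for general links, and [6] treats the sparse case. It is at most two for every MPR model, however small $c_0$ may be. Reductions supporting the threshold $s^2$ appear in [5, 22].

Beyond the Gaussian case, linear estimators carry a bias that does not vanish with $n$ [1]. It can be removed if the design is elliptical [14] or its score function is known [30]. The analysis in [33] assumes a known link and a spherical or nearly Gaussian design. Classical root-$n$ estimators allow general designs, but they require smooth links and fixed dimension [2, 15, 24]. For monotone Lipschitz links, [8] obtains the rate $n^{-1/3}$ in high dimensions, and [32] gives robust learners. Such links exclude phase retrieval.

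We borrow several ideas. Improving a direction through conditional moments is the strategy of [10], which treats Gaussian designs. Polynomials adapted to a Poincaré measure appear in [21], and random tensor contractions in [23]. Our estimating function is of the type used in [2, 24]. We also use Fourier mollification [11], relaxed hard thresholding [16], and the recent proof of the Kannan–Lovász–Simonovits conjecture [3]. The lower bound combines moment matching [12] with a periodic link [27], within the frameworks of [13, 18].

**Notation.** We write $\|\cdot\|_p$ for the $\ell_p$ norm, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $\phi$ for the standard normal density. Throughout, $Z=\mathbf X^\top\boldsymbol\beta^*$. Given a unit vector $\mathbf u\ne\pm\boldsymbol\beta^*$, we choose the sign of $\boldsymbol\beta^*$ so that

$$\boldsymbol\beta^*=\cos\theta\,\mathbf u+\sin\theta\,\mathbf w,\qquad\theta\in(0,\pi/2],\tag{1.4}$$

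where $\mathbf w\perp\mathbf u$ is a unit vector. We put $U=\mathbf X^\top\mathbf u$ and $W=\mathbf X^\top\mathbf w$.

**Organization.** The model class and its key structural property are in §2. The procedure and its guarantees are in §3, the lower bound is in §4, and §5 concludes. All proofs are in the appendices.

## 2 MPR Models with Log-Concave Designs

Fix $K\ge1$. We assume that $\mathbf X$ has a log-concave density and that

$$\|\mathbb E\mathbf X\|_2\le K,\qquad K^{-1}\mathbf I_d\preceq\mathrm{Cov}(\mathbf X)\preceq K\mathbf I_d.\tag{2.1}$$

The design may be skewed or compactly supported, and its coordinates may be dependent.

**Definition 2.1.** The class $\mathcal M(c_0)$ consists of all laws of $(Y,\mathbf X)$ with such a design for which

$$|Y|\le1,\qquad\mathbb E[Y\mid\mathbf X]=g(Z),\qquad|\mathrm{Cov}(Y,Z^2)|\ge c_0,\tag{2.2}$$

where $\boldsymbol\beta^*$ is an $s$-sparse unit vector and $g:\mathbb R\to[-1,1]$ is measurable. The subclass $\mathcal M^\uparrow(c_0)$ consists of the models in which $g(z)$ is a non-decreasing function of $|z|$.

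The sign of the covariance need not be known. Unbounded responses are covered in Remark 2.4.

Suppose that we hold a guess $\mathbf u$ and look for the missing direction $\mathbf w$. The next definition describes when moments of order at most $k$ carry no trace of it.

**Definition 2.2.** A model is *$k$-flat at $\mathbf u$* if the cumulants of $W$ of orders $3,\dots,k$ vanish and, for $j=1,\dots,k$,

$$\mathbb E[W^j\mid U]=\mathbb EW^j,\qquad\mathbb E[YW^j\mid U]=\mathbb E[Y\mid U]\,\mathbb EW^j.$$

A Gaussian MPR model is never $2$-flat. With other designs, oscillations of the link can resonate with oscillations of the density and conceal $\mathbf w$. Log-concavity limits this effect.

**Proposition 2.3.** There is a constant $C_*$, depending only on $K$, such that the following hold.

(i) If a model in $\mathcal M(c_0)$ is $k$-flat at some $\mathbf u$, with $k\ge2$, then $k\le C_*/c_0$.

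(ii) No model in $\mathcal M^\uparrow(c_0)$ is $2$-flat at any $\mathbf u$.

The intuition for (i) is that a perturbation of the Gaussian density which preserves $k$ moments must oscillate at frequency about $\sqrt k$. Log-concavity then caps its amplitude at about $1/k$. The bound is uniform in the angle $\theta$, and §4 shows that it is sharp.

**Remark 2.4.** Let (1.1) and (1.2) hold with a sub-exponential $Y$, as in [25], and let $c_0\le1$. Clipping $Y$ at a level $M\asymp\log(2/c_0)$ changes the covariance by at most $c_0/2$, by Cauchy–Schwarz. Dividing by $M$ then gives a model in $\mathcal M(c_0/2M)$. If $Y=h(|Z|)+\varepsilon$ with $h$ non-decreasing, the resulting model lies in $\mathcal M^\uparrow(c_0/2M)$. This includes $Y=Z^2+\varepsilon$ and $Y=|Z|+\varepsilon$.

## 3 Estimation without Knowledge of the Link or the Design

The procedure first finds a rough direction and then refines it. Both steps use the following two devices.

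To *estimate a quantity to accuracy $\lambda$*, we split fresh observations into $Q$ groups of size $\lceil C/\lambda^2\rceil$, compute a sample version in each group, and take entrywise medians.

To *search* from $\mathbf u_0$ with step $\eta$, we start from the list $\{\mathbf u_0\}$ and perform $R$ rounds. In each round we use fresh data to compute, at every $\mathbf u$ in the list, a set of unit vectors called *probes*. For each probe $\mathbf v$ we append the two points

$$\Pi\big(\mathbf u\pm\eta(\mathbf I_d-\mathbf u\mathbf u^\top)\mathbf v\big).$$

Here $\Pi$ keeps the $s'\asymp s$ entries of largest magnitude and normalizes the result. The list approaches $\boldsymbol\beta^*$ as long as some probe correlates with $\mathbf w$, and we need not know which probe this is.

For the first step, let $\boldsymbol\kappa_j$ be the cumulant tensors of $\mathbf X$. Define the Appell tensors $\mathcal A_j(\mathbf x)$ by

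$$\frac{e^{\mathbf t^\top\mathbf x}}{\mathbb Ee^{\mathbf t^\top\mathbf X}}=\sum_{j\ge0}\frac{\langle\mathbf t^{\otimes j},\mathcal A_j(\mathbf x)\rangle}{j!}.$$

For a centered isotropic design, $\mathcal A_2(\mathbf x)=\mathbf x\mathbf x^\top-\mathbf I_d$, the matrix used in [25]. If the model is not $k$-flat at $\mathbf u$, then $\mathbf w$ is visible in some $\boldsymbol\kappa_j$ or in one of the tensors

$$\mathbb E\big[S\,\mathbb 1(U\le t)\,\mathcal A_j(\mathbf X)\big],\qquad S\in\{1,Y\},\quad1\le j\le k.\tag{3.1}$$

Their entries are polynomials in ordinary moments, so they can be estimated without knowing the design.

For a power of two $N$, let $\mathcal G_N=N^{-1}\mathbb Z\cap[-N,N]$. We compare candidates through

$$\Psi_N(\mathbf u)=\sum_B\frac{(\mathbb E[Y\mathbb 1(U\in B)])^2}{\mathbb P(U\in B)},$$

where $B$ runs over the intervals into which $\mathcal G_N$ cuts the line, and $0/0=0$.

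---
**Algorithm 1** Initialization

**input:** half of the data, $s$, the order $k$; tuning constants

1. With $\lambda\asymp s^{-k/2}$, define the probes at $\mathbf u$ as follows.
   - (a) Estimate each tensor (3.1) with $t\in\mathcal G_{N_1}$ to accuracy $\lambda$, and soft-threshold it at $\lambda$. Take the $q$ leading left singular vectors of its $d\times d^{j-1}$ reshaping.
   - (b) For $3\le j\le k$, estimate $\boldsymbol\kappa_j$ to accuracy $\lambda$. Among symmetric tensors entrywise within $\lambda$ of the estimate, let $\widetilde{\boldsymbol\kappa}_j$ minimize the larger operator norm of its $d\times d^{j-1}$ and $d^2\times d^{j-2}$ reshapings. For each of $d^A$ independent standard Gaussian vectors $\mathbf G\in\mathbb R^{d^{j-2}}$, take the $q$ leading left singular vectors of the matrix $\widetilde{\boldsymbol\kappa}_j(\cdot,\cdot,\mathbf G)$.
2. Search from $\mathbf e_1$ with a constant step.
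3. Return the member $\widehat{\mathbf v}$ of the list with the largest estimate of $\Psi_{N_2}$.

---

The second step uses the vectors

$$\mathbf F_\psi(\mathbf u)=\mathbb E\big[Y\psi(U)(\mathbf X-\mathbb E[\mathbf X\mid U])\big],\tag{3.2}$$

which vanish at $\mathbf u=\boldsymbol\beta^*$ for every design. We cannot linearize them by differentiating $g$. Instead we move all derivatives onto the design, which log-concavity makes sufficiently smooth.

Given a group of $m$ observations, we cut the interval supporting $\psi$ into $\lceil\sqrt m\rceil$ equal bins $B$ with midpoints $t_B$. The sample version of (3.2) is

$$\frac1m\sum_B\psi(t_B)\sum_{i:\,U_i\in B}(Y_i-\overline Y_B)\mathbf X_i,\tag{3.3}$$

where $\overline Y_B$ is the average response in $B$.

---
**Algorithm 2** Refinement

**input:** the remaining data, $s$, the output $\widehat{\mathbf v}$ of Algorithm 1; tuning constants

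4. From $C\log d$ observations, compute the empirical quantiles $a_-,a_+$ of $\mathbf X^\top\widehat{\mathbf v}$ at levels $2p_0$ and $1-2p_0$. Put $I=[a_-,a_+]$ and, for $1\le l\le N_3$, $\psi_l(t)=\sin\big(\pi l(t-a_-)/(a_+-a_-)\big)\mathbb 1(t\in I)$.
5. Set $\mathbf u_0=\widehat{\mathbf v}$. For $i=0,\dots,T$, with $r=2^{-i}r_0$ and $\lambda\asymp r/\sqrt s$, do the following.
   - Let $\widetilde{\mathbf F}_l(\mathbf u)$ denote an estimate of $\mathbf F_{\psi_l}(\mathbf u)$ to accuracy $\lambda$, soft-thresholded at $\lambda$.
   - Search from $\mathbf u_i$ with step $\eta\asymp r$, using the normalized nonzero $\widetilde{\mathbf F}_l(\mathbf u)$ as probes.
   - Using fresh data, let $\mathbf u_{i+1}$ minimize $\max_l\|\widetilde{\mathbf F}_l(\mathbf u)\|_2$ over the members of the list within distance $2r$ of $\mathbf u_i$.
6. Return $\widehat{\boldsymbol\beta}=\mathbf u_{T+1}$, where $T$ is as large as the sample permits.

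---

### 3.1 Theoretical Guarantees

Let $d\ge3$. We take $k=2+\lfloor C_*/c_0\rfloor$ for the class $\mathcal M(c_0)$, and $k=2$ for $\mathcal M^\uparrow(c_0)$. Each statement asserts the existence of suitable tuning constants. These, and the constant $L$, depend only on $(c_0,K)$, and in Proposition 3.1 also on $r_0$.

**Proposition 3.1.** Let $r_0\in(0,1)$. If $n\ge Ls^k\log d$, then $\min_\pm\|\widehat{\mathbf v}\pm\boldsymbol\beta^*\|_2\le r_0$ with probability at least $1-1/(2d)$.

The refinement needs only the information-theoretic sample size.

**Proposition 3.2.** There is $r_0=r_0(c_0,K)>0$ with the following property. Suppose that $n\ge Ls\log d$ and that $\widehat{\mathbf v}$ is an $s'$-sparse unit vector within $r_0$ of $\pm\boldsymbol\beta^*$. Then Algorithm 2 runs in time $O(nd)$, and $\min_\pm\|\widehat{\boldsymbol\beta}\pm\boldsymbol\beta^*\|_2\le L\sqrt{s\log d/n}$ with probability at least $1-1/(2d)$.

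Together they give our main result.

**Theorem 3.3.** If $n\ge Ls^k\log d$ with $k=2+\lfloor C_*/c_0\rfloor$, then

$$\sup_{\mathbb P\in\mathcal M(c_0)}\mathbb P\Big(\min_\pm\|\widehat{\boldsymbol\beta}\pm\boldsymbol\beta^*\|_2>L\sqrt{\frac{s\log d}n}\Big)\le\frac1d,\tag{3.4}$$

and $\widehat{\boldsymbol\beta}$ is computed with at most $nd^L$ arithmetic operations. Over $\mathcal M^\uparrow(c_0)$, the bound (3.4) holds as soon as $n\ge Ls^2\log d$, at a cost of $O(nd^2+d^3)$ operations.

**Remark 3.4.** The rate is optimal up to the difference between $\log d$ and $\log(d/s)$. For $c_0\le0.3$, the class contains the Gaussian models with $Y=\pm1$ and $g=-\frac12\cos$. Their Kullback–Leibler divergences are $O(\|\boldsymbol\beta-\boldsymbol\beta'\|_2^2)$, so the usual Fano argument applies.

**Remark 3.5.** Without a limit on computation, $n\ge Ls\log d$ suffices for (3.4). One replaces the list in step 3 by a net of the $s$-sparse unit vectors, of cardinality $e^{O(s\log d)}$, and takes $Q\asymp s\log d$. The selection argument in Appendix D is unchanged.

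## 4 Computational Lower Bounds

We now show that the exponent in Theorem 3.3 has the right order for two standard classes of algorithms. Recall that an SQ algorithm accesses the data only through expectations of functions with values in $[-1,1]$, which are answered up to a tolerance. A tolerance of $n^{-1/2}$ corresponds to $n$ observations. Let $\mathcal W$ be the set of unit vectors with exactly $s-1$ nonzero entries, all equal and positive, in coordinates $2,\dots,d$.

**Theorem 4.1.** There is an absolute constant $c_*>0$ with the following property. Let $c_0\le c_*/2$, $k=\lfloor c_*/c_0\rfloor$, $s\ge2$ and $d\ge s^2$. Then $\mathcal M(c_0)$, with $K=1$, contains models $\mathbb P_0$ and $(\mathbb P_{\mathbf w})_{\mathbf w\in\mathcal W}$ that satisfy (1.1), (1.2) and, for every integer $D\ge1$, the following.

(i) The model $\mathbb P_0$ has a standard Gaussian design and index $\mathbf e_1$. The model $\mathbb P_{\mathbf w}$ has index $(\mathbf e_1+\mathbf w)/\sqrt2$. Its design density $e^{-V}$ satisfies $\frac12\mathbf I_d\preceq\nabla^2V\preceq\frac32\mathbf I_d$ and is within a factor $1\pm O(c_0)$ of the standard Gaussian density.

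(ii) Let $n\le(s/(16D))^k$, and let $\mathbb E_1$ refer to $n$ observations from $\mathbb P_{\mathbf w}$ with $\mathbf w$ uniform on $\mathcal W$. Every polynomial $\varphi$ of degree at most $D$ in the data satisfies
$$(\mathbb E_1\varphi-\mathbb E_0\varphi)^2\le(s^2/d)\,\mathrm{Var}_0(\varphi).$$

(iii) Suppose that an SQ algorithm with tolerance $2(2D/s)^{k/2}$ estimates the index up to sign within $1/3$, with probability $2/3$, in all these models. Then it makes at least $\lfloor(d/s^2)^{D/2}\rfloor/(4s^k)$ queries.

The two indices in (i) are more than $2/3$ apart, so any estimator with error $1/3$ distinguishes the hypotheses in (ii). Taking $d=s^3$ and $D=\lceil\log^2d\rceil$, both classes of algorithms need $s^{k-o(1)}$ observations to succeed efficiently.

In these models $\mathbf e_1$ is a free pilot estimate with correlation $1/\sqrt2$. Under a Gaussian design, the second step of [25] turns any pilot of constant correlation into a rate-optimal estimator. Theorem 4.1 shows that this is the property that fails beyond the Gaussian case.

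## 5 Discussion

For bounded responses and log-concave designs, the covariance condition alone yields the optimal rate in polynomial time, with sample threshold $s^{\Theta(1/c_0)}$. For sub-exponential responses, the upper and lower exponents differ by a factor of order $\log(1/c_0)$.

The results have two limitations. The lower bound concerns low-degree and SQ algorithms, and we do not prove it for all polynomial-time algorithms. Also, several tuning constants come from a compactness argument, and the lists are very long, so the procedure is not meant for practical use as it stands. It would be interesting to find a practical version, and to learn whether knowing the design restores the exponent two.

## References

[1] A. Ai, A. Lapanowski, Y. Plan, R. Vershynin. One-bit compressed sensing with non-Gaussian measurements. *Linear Algebra Appl.*, 2014.

[2] F. Balabdaoui, P. Groeneboom, K. Hendrickx. Score estimation in the monotone single-index model. *Scand. J. Stat.*, 2019.

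[3] P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

[4] S. Bobkov. Extremal properties of half-spaces for log-concave distributions. *Ann. Probab.*, 1996.

[5] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

[6] S. Chen, B. Wu, M. Lu, Z. Yang, T. Wang. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.

[7] M. Cule, R. Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electron. J. Stat.*, 2010.

[8] R. Dai, H. Song, R. F. Barber, G. Raskutti. Convergence guarantee for the sparse monotone single index model. arXiv:2105.07587.

[9] A. Damian, L. Pillaud-Vivien, J. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.

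[10] I. Diakonikolas, G. Iakovidis, D. Kane, N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.

[11] I. Diakonikolas, D. Kane, J. Nelson. Bounded independence fools degree-2 threshold functions. *FOCS*, 2010.

[12] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[13] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 2017.

[14] L. Goldstein, S. Minsker, X. Wei. Structured signal recovery from non-linear and heavy-tailed measurements. *IEEE Trans. Inf. Theory*, 2018.

[15] M. Hristache, A. Juditsky, V. Spokoiny. Direct estimation of the index coefficient in a single-index model. *Ann. Statist.*, 2001.

[16] P. Jain, A. Tewari, P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.

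[17] A. Kim, R. Samworth. Global rates of convergence in log-concave density estimation. *Ann. Statist.*, 2016.

[18] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636.

[19] R. Latała, J. Wojtaszczyk. On the infimum convolution inequality. *Studia Math.*, 2008.

[20] K.-C. Li. On principal Hessian directions for data visualization and dimension reduction. *JASA*, 1992.

[21] A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.

[22] M. Lou, G. Bresler, A. Pananjady. Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.

[23] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.

[24] Y. Ma, L. Zhu. A semiparametric approach to dimension reduction. *JASA*, 2012.

[25] M. Neykov, Z. Wang, H. Liu. Agnostic estimation for misspecified phase retrieval models. *NeurIPS*, 2016.

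[26] Y. Plan, R. Vershynin. The generalized Lasso with non-linear observations. *IEEE Trans. Inf. Theory*, 2016.

[27] M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.

[28] Y. S. Tan. Sparse phase retrieval via sparse PCA despite model misspecification. arXiv:1712.04106.

[29] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

[30] Z. Yang, K. Balasubramanian, H. Liu. On Stein's identity and near-optimal estimation in high-dimensional index models. arXiv:1709.08795.

[31] Z. Yang, L. Yang, E. Fang, T. Zhao, Z. Wang, M. Neykov. Misspecified nonconvex statistical optimization for phase retrieval. arXiv:1712.06245.

[32] N. Zarifis, P. Wang, I. Diakonikolas, J. Diakonikolas. Robustly learning single-index models via alignment sharpness. arXiv:2402.17756.

[33] A. Zweig, L. Pillaud-Vivien, J. Bruna. On single index models beyond Gaussian data. *NeurIPS*, 2023.

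# A Notation

The positive constants $c,C$ may change from line to line. They never depend on $n,s,d$ or on the particular model. In Appendices B and C they do not depend on $c_0$ or $k$, and in Appendix F they are absolute.

Under (1.4), put $e(\mathbf u)=\|\mathbf u-\boldsymbol\beta^*\|_2$, so that $e/\sqrt2\le\sin\theta\le e$. If $\mathbf u$ is $s'$-sparse, then $\|\mathbf w\|_1\le\sqrt{s+s'}$.

For a Lipschitz function on a compact interval $I$, let

$$\|\psi\|_I=\sup_I|\psi|+\sup_I|\psi'|+\mathrm{TV}_I(\psi'),$$

where TV is total variation. Bounds in this norm pass to products, and to reciprocals of functions that are bounded away from zero.

# B Auxiliary Results

Marginals of log-concave functions are log-concave (Prékopa's theorem), and so are their restrictions to convex sets. We also use the following known facts.

**Lemma B.1.**

(i) [17] In dimensions at most three, a log-concave density satisfying (2.1) is bounded by $Ce^{-c\|\mathbf x\|_2}$.

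(ii) [7] Every sequence of such densities has a subsequence that converges almost everywhere to another such density.

(iii) [4] Let $\rho$ be a log-concave density on $\mathbb R$ with distribution function $H$ and variance $\sigma^2$. Then $\rho\circ H^{-1}$ is concave on $(0,1)$, and $\rho\ge c\min(H,1-H)/\sigma$.

(iv) ([19] and symmetrization) A centered log-concave variable satisfies $(\mathbb E|W|^p)^{1/p}\le C(p/k)(\mathbb E|W|^k)^{1/k}$ for $p\ge k\ge2$.

**Theorem B.2** (Theorem 1.1 of [3], after a linear change of variables). If $\mathbf X$ is log-concave and $\mathrm{Cov}(\mathbf X)\preceq K\mathbf I_d$, then $\mathrm{Var}\,\varphi(\mathbf X)\le CK\,\mathbb E\|\nabla\varphi(\mathbf X)\|_2^2$ for all smooth $\varphi$, with $C$ universal.

By Lemma B.1(i) and Chebyshev's inequality, for a unit vector $\mathbf u$ and any $\mathbf u'$ and $t$,

$$\mathbb P\big(\mathbb 1(\mathbf X^\top\mathbf u\le t)\ne\mathbb 1(\mathbf X^\top\mathbf u'\le t)\big)\le C\|\mathbf u-\mathbf u'\|_2^{1/2}.\tag{B.1}$$

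If each of $Q$ independent statistics is within $\lambda$ of a target with probability $3/4$, then so is their median, except with probability $e^{-Q/8}$. If $|\widehat x-x|\le\lambda$, then the soft-thresholded value $\widetilde x$ satisfies

$$|\widetilde x|\le|x|,\qquad|\widetilde x-x|\le2\lambda.\tag{B.2}$$

# C Preliminary Proofs

Call a compact interval *$p$-interior* for a random variable if it leaves probability at least $p$ on each side. In the next two lemmas the constants depend only on $K$ and $p$.

**Lemma C.1.** Let $1/2\le\|\mathbf u\|_2\le2$, let $U=\mathbf X^\top\mathbf u$ have density $\rho_U$, and let $I$ be $p$-interior for $U$. Let $P$ be a product of at most three forms $\mathbf X^\top\mathbf v_i$ with $\|\mathbf v_i\|_2=1$, and put $M_P(t)=\rho_U(t)\mathbb E[P\mid U=t]$. Then $\|M_P\|_I\le C$, and $\rho_U\ge c$ on $I$. Moreover, $\mathrm{Var}(\mathbf X^\top\mathbf w\mid U=t)\ge c$ for $t\in I$ and every unit $\mathbf w\perp\mathbf u$.

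*Proof.* The function $\sigma(x)=\log(1+e^x)$ is positive and log-concave, and $x=\sigma(x)-\sigma(-x)$. Hence $M_P$ is a signed sum of at most eight functions

$$M(t)=\rho_U(t)\,\mathbb E\Big[\prod_i\sigma(\pm\mathbf X^\top\mathbf v_i)\,\Big|\,U=t\Big].$$

Each is log-concave by Prékopa's theorem, and at most $C$ by Lemma B.1(i).

Let $I'$ be the interval between the $p/2$ and $1-p/2$ quantiles of $U$. It contains a $c$-neighborhood of $I$, because $\rho_U\le C$. On $I'$ we have $\rho_U\ge c$ by Lemma B.1(iii), and therefore $\mathbb E[|\mathbf X^\top\mathbf v_i|\mid U=t]\le C$. Markov's inequality now gives $M\ge c$ on $I'$.

Thus $\log M$ is concave and bounded on $I'$. Its derivative is monotone and bounded on $I$, which gives $\|M\|_I\le C$. The last claim holds because the conditional density of $\mathbf X^\top\mathbf w$ is at most $C$. $\square$

The next lemma is a Taylor expansion that needs no regularity of $g$.

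**Lemma C.2.** Let $\mathbf u,\mathbf w$ be orthonormal, and let $I$ be $p$-interior for $U$. Let $\psi$ be continuous and vanish outside $I$, let $P$ be $1$ or a unit linear form, and let $|g|\le1$. For $0\le\tau\le c$,

$$\Big|\mathbb E[g(U+\tau W)\psi(U)P]-\int g\,\{\psi M_P-\tau(\psi M_{PW})'\}\Big|\le C\|\psi\|_I\,\tau^2.$$

*Proof.* Assume $\|\psi\|_I=1$. Put $U_\tau=U+\tau W$, and define $M_P^\tau$ from $U_\tau$ as in Lemma C.1. By (B.1), $I$ is $p/2$-interior for $U_\tau$, so that lemma applies.

We have $\int|\psi(t-x)-\psi(t)+x\psi'(t)|\,dt\le Cx^2$. Also, the joint density of $(U_\tau,W)$, weighted by the conditional mean of $|P|$, is at most $Ce^{-c|w|}$. Taking $x=\tau W$ gives

$$\mathbb E[g(U_\tau)\psi(U)P]=\int g\,\{\psi M_P^\tau-\tau\psi'M^\tau_{PW}\}+O(\tau^2).$$

Let $\varphi$ be smooth and supported in the interior of $I$. Then $\int\varphi M_P^\tau=\mathbb E[\varphi(U+\tau W)P]$. Its first two derivatives in $\tau$ are $-\int\varphi\,(M^\tau_{PW})'$ and $\int\varphi''M^\tau_{PW^2}$. By Lemma C.1 the second is at most $C\sup|\varphi|$ in absolute value. Hence $M_P^\tau=M_P-\tau M_{PW}'+O(\tau^2)$ in $L^1(I)$. The same argument to first order gives $M^\tau_{PW}=M_{PW}+O(\tau)$ in $L^1(I)$. Substituting both expansions completes the proof. $\square$

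We first prove Proposition 2.3(i) on a window where the density of $U$ is nearly constant. Let $m_j$ denote the standard normal moments.

**Lemma C.3.** Let $(U,W)$ have a log-concave density $\rho$ on $[0,1]\times\mathbb R$, with $c_1\le\rho_U\le1/c_1$. Let $a\ge0$, $b>0$, $k\ge2$ and $|g|\le1$. Suppose that, for $0\le j\le k$,

$$\mathbb E[W^j\mid U]=m_j,\qquad\mathbb E[g(aU+bW)W^j\mid U]=m_j\,\bar g(U).\tag{C.1}$$

If $\Lambda$ is continuous, vanishes outside $I=[c_1,1-c_1]$ and has integral zero, then $|\int\Lambda\bar g|\le C\|\Lambda\|_I/k$. The constant depends only on $c_1$.

*Proof.* We may assume that $\|\Lambda\|_I=1$, that $k$ is large and, after rescaling $g$, that $a^2+b^2=1$. Let $\Gamma(u)=\int_0^u\Lambda$, which also vanishes outside $I$. The pair $(U,W)$ satisfies (2.1) with a constant depending only on $c_1$. By Lemma C.1, $\Lambda/\rho_U$ and $\Gamma/\rho_U$ have norm at most $C$ on $I$.

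*Case 1: $b\le1/k$.* Apply Lemma C.2 with $\tau=b/a$ and $\tilde g(t)=g(at)$. Here $M_W=0$ and $M_{W^2}=\rho_U$. The choices $(\psi,P)=(\Gamma/\rho_U,W)$ and $(\Lambda/\rho_U,1)$ give, respectively,

$$0=-\tau\int\tilde g\Lambda+O(\tau^2),\qquad\int\Lambda\bar g=\int\tilde g\Lambda+O(\tau^2).$$

Thus $\int\Lambda\bar g=O(\tau)=O(1/k)$.

*Case 2: $b>1/k$.* Let $q_u$ be the conditional density of $W$. We claim that, for $P(u,w)=\Lambda(u)$ and for $P(u,w)=\Gamma(u)w$,

$$\Big|\iint g(au+bw)P(u,w)\{q_u(w)-\phi(w)\}\,dw\,du\Big|\le Cb^2/k.\tag{C.2}$$

To see that this suffices, let $G(x)=\int g(x+bw)\phi(w)\,dw$, so that $bG'(x)=\int g(x+bw)w\phi(w)\,dw$. Then (C.1) and (C.2) give

$$\int\Lambda\bar g=-a\int\Gamma(u)G'(au)\,du+O(1/k),\qquad0=b\int\Gamma(u)G'(au)\,du+O(b^2/k),$$

and the lemma follows. We prove (C.2) in three steps.

*Step 1: tails.* By Lemma B.1(iv), both $q_u$ and $\phi$ have $p$th absolute moment at most $(Cp/\sqrt k)^p$ for $p\ge k$. Comparing power series gives

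$$\tfrac12e^{t^2/2}\le\int e^{tw}q_u(w)\,dw\le2e^{t^2/2}\qquad\text{for }|t|\le c\sqrt k.$$

Let $\ell$ be a sufficiently small multiple of $\sqrt k$. Chernoff's bound shows that $q_u$ has mass at most $Ce^{-ck}$ outside $[-\ell+2,\ell-2]$. For $|w|\le\ell$, apply the Paley–Zygmund inequality to $e^{\pm tW}$ with $t=2|w|+4$. It shows that $q_u$ has mass at least $e^{-C(1+w^2)}$ on each side of $w$. Lemma B.1(iii) then gives $q_u(w)\ge e^{-C(1+w^2)}$.

*Step 2: second derivatives.* By Step 1, the convex function $V=-\log\rho$ satisfies $|V|\le C(1+w^2)$ on $(0,1)\times[-\ell,\ell]$. Therefore $\|\nabla V\|_2\le C(1+w^2)$ on $[c_1/2,1-c_1/2]\times[-\ell+1,\ell-1]$. Let $\zeta$ be a smooth cutoff supported in this rectangle, equal to one on $I\times[-\ell+2,\ell-2]$, with values in $[0,1]$ and bounded first and second derivatives.

As measures, $\nabla^2\rho=\rho(\nabla V\nabla V^\top-\nabla^2V)$. The measure $\nabla^2V$ is positive semidefinite, so it is dominated by its trace $\Delta V$. Integration by parts gives

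$$\int(1+w^2)\zeta\rho\,\Delta V=-\int\nabla\{(1+w^2)\zeta\rho\}\cdot\nabla V\le C\,\mathbb E(1+W^2)^3\le C.$$

By the product rule, the Hessian of $\zeta Pq_u=\zeta(P/\rho_U)\rho$ has total variation at most $C$. The same holds for $\zeta P\phi$, and hence for $H=\zeta P(q_u-\phi)$.

*Step 3: mollification.* Let $\mathcal K(t)\propto(\sin(t/4)/t)^4$. This is an even probability density with finite variance, and its Fourier transform is supported in $[-1,1]$. Put $g_\Omega(z)=\int g(z-t/\Omega)\mathcal K(t)\,dt$, where $\Omega=c_2\sqrt k/b$ and $c_2$ is a small constant.

Move the convolution onto $H$, as a translation in the direction $(a,b)$. By Step 2, a symmetric second difference of $H$ with step $x$ has $L^1$ norm at most $Cx^2$. Hence

$$\Big|\iint(g-g_\Omega)(au+bw)\,H\Big|\le C\Omega^{-2}\le Cb^2/k.$$

By Step 1, inserting or removing $\zeta$ costs at most $Ce^{-ck}$.

Finally, Bernstein's inequality gives $|g_\Omega^{(p)}|\le\Omega^p$. Expand $w\mapsto g_\Omega(au+bw)$ in its Taylor series. By (C.1), the terms with $p<k$ integrate to zero against $P(q_u-\phi)$. The remaining terms contribute at most

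$$C\sum_{p\ge k}\frac{(c_2\sqrt k)^p}{p!}\Big(\frac{C(p+1)}{\sqrt k}\Big)^{p+1}\le C2^{-k}.$$

Since $b>1/k$, the exponentially small errors are $O(b^2/k)$. This proves (C.2). $\square$

*Proof of Proposition 2.3.* (i) Let $\bar g(U)=\mathbb E[Y\mid U]$. By flatness, $\chi(U)=\mathbb E[Z^2\mid U]-\mathbb EZ^2$ is a polynomial of degree at most two with bounded coefficients, and

$$\mathrm{Cov}(Y,Z^2)=\int\bar g\,\Gamma',\qquad\text{where}\quad\Gamma(u)=\int_{-\infty}^u\chi\rho_U.$$

For $i\in\mathbb Z$, let $t_i$ be the quantile of $U$ at level $2^{i-1}$ if $i\le0$, and at level $1-2^{-i-1}$ if $i\ge0$. Put $J_i=[t_{i-2},t_{i+2}]$. By the concavity in Lemma B.1(iii), $\rho_U$ varies by at most an absolute factor on $J_i$. The four pieces of $J_i$ therefore have comparable lengths. Also $|t_i|\le C(1+|i|)$, and since $\Gamma(\pm\infty)=0$ we have $|\Gamma|\le C(1+|i|)^22^{-|i|}$ on $J_i$.

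Choose a smooth partition of unity $(\varphi_i)$ on the interior of the support of $U$. Take $\varphi_i$ supported in $[t_{i-1},t_{i+1}]$, with $|\varphi_i^{(p)}|\le C|J_i|^{-p}$ for $p\le3$. Then $\Gamma'=\sum_i(\Gamma\varphi_i)'$.

Condition on $U\in J_i$, map $J_i$ affinely onto $[0,1]$, standardize $W$, and absorb the shifts into $g$. Log-concavity is preserved, and flatness becomes (C.1). In the new variable, the derivative of $\Gamma\varphi_i$ has integral zero. By Lemma C.1 its norm is at most $C(1+|i|)^22^{-|i|}$. Lemma C.3 applies with an absolute $c_1$ and gives

$$c_0\le\sum_i\Big|\int\bar g\,(\Gamma\varphi_i)'\Big|\le\frac Ck\sum_i(1+|i|)^22^{-|i|}=:\frac{C_*}k.$$

(ii) We first record a fact that holds in every model of $\mathcal M(c_0)$:

$$g(Z)\text{ is not almost surely a function of }U.\tag{C.3}$$

Indeed, $(U,Z)$ has a positive density on an open convex set of full probability. If (C.3) failed, Fubini's theorem on small rectangles would make $g$ locally constant almost everywhere on the range of $Z$. Then $g(Z)$ would be constant, contradicting (2.2).

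Now suppose that a model in $\mathcal M^\uparrow(c_0)$ is $2$-flat. Then $\mathrm{Cov}(g(Z),Z^2\mid U)=0$. If $Z'$ is a conditionally independent copy of $Z$, the variable $(g(Z)-g(Z'))(Z^2-Z'^2)$ is nonnegative and has mean zero. Hence $g(Z)=g(Z')$ almost surely, contradicting (C.3). $\square$

**Lemma C.4.** Let $\gamma,\nu\in(0,1]$ and $e(\mathbf u_0)\le r\le\sqrt2$. Search with

$$\eta=\gamma\nu r/2,\qquad R=\lceil10/(\gamma^2\nu)\rceil,\qquad s'\ge s(1+400\gamma^{-4}\nu^{-2}).$$

Suppose that at each visited $\mathbf u$ with $\nu r\le e(\mathbf u)\le r$, some probe satisfies $|\mathbf v^\top\mathbf w|\ge\gamma$. Then the final list contains a point with $e(\mathbf u)\le\nu r$.

*Proof.* Take such a $\mathbf u$ and such a probe, and let $\mathbf x$ be the correctly signed step before $\Pi$ is applied. Since $\eta\le\gamma e/2$,

$$\|\mathbf x-\boldsymbol\beta^*\|_2^2\le e^2-2\eta\gamma\sin\theta+\eta^2\le e^2-0.9\,\eta\gamma e.$$

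As $\|\mathbf x\|_2\ge1$, normalizing $\mathbf x$ does not increase this distance. We may thus take $\|\mathbf x\|_2=1$, with $e':=\|\mathbf x-\boldsymbol\beta^*\|_2\le e-0.2\gamma^2\nu r$.

Let $E$ be the set of discarded coordinates in the support of $\boldsymbol\beta^*$, and let $\xi=\sqrt{s/(s'-s)}\le\gamma^2\nu/20$. If $E$ is nonempty, then at least $s'-s$ retained entries lie outside that support, and their squares sum to at most $e'^2$. Hence $\|\mathbf x_E\|_2\le\xi e'$ and $\|\boldsymbol\beta^*_E\|_2\le2e'$.

The truncated vector therefore has inner product at least $1-e'^2(1+4\xi)/2\ge0$ with $\boldsymbol\beta^*$, and normalization only increases it. It follows that

$$\|\Pi\mathbf x-\boldsymbol\beta^*\|_2\le(1+2\xi)e'\le e-0.1\gamma^2\nu r.$$

So $R$ rounds suffice. $\square$

# D Proofs for Initialization Step

**Lemma D.1.** Let $\delta>0$. For all sufficiently large powers of two $N$, depending only on $(\delta,c_0,K)$, the following hold for every model in the class and every $\mathbf u$ with $e(\mathbf u)\ge\delta$.

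(i) $\Psi_N(\boldsymbol\beta^*)\ge\Psi_N(\mathbf u)+1/N$.

(ii) There is a tensor $\mathbf M$, either of the form (3.1) with $t\in\mathcal G_N$ or equal to $\boldsymbol\kappa_j$ with $3\le j\le k$, such that $|\langle\mathbf M,\mathbf w^{\otimes j}\rangle|\ge1/N$.

*Proof.* Suppose that one of the statements fails along a sequence $N\to\infty$. Pass to a subsequence along which the following converge:

- the angles $\theta$, to a positive limit;
- the densities of $(U,Z)$, almost everywhere and under a common exponential envelope (Lemma B.1);
- the functions $g_N$, weak-$*$ in $L^\infty$, to some $g$.

Then $\mathbb E[g_N(Z)\varphi(U,Z)]$ converges for every $\varphi$ of polynomial growth. The limit, with $Y=g(Z)$, is thus a two-dimensional model in $\mathcal M(c_0)$. By Helly's theorem it lies in $\mathcal M^\uparrow(c_0)$ if the sequence does.

Suppose that (i) fails. By Jensen's inequality, $\Psi_N(\mathbf u)\le\mathbb E(\mathbb E[g_N(Z)\mid U])^2$. For almost every value of $U$, the slices of the densities converge in $L^1$. By dominated convergence, this upper bound therefore tends to $\mathbb E(\mathbb E[g(Z)\mid U])^2$.

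The grids are nested, so $\liminf\Psi_N(\boldsymbol\beta^*)$ is at least the value of $\Psi_{N'}(\boldsymbol\beta^*)$ in the limit model, for every fixed $N'$. These values increase to $\mathbb Eg(Z)^2$. We obtain $\mathbb Eg(Z)^2\le\mathbb E(\mathbb E[g(Z)\mid U])^2$, contradicting (C.3).

Suppose that (ii) fails. The variable $\langle\mathcal A_j(\mathbf X),\mathbf w^{\otimes j}\rangle$ equals $A_j(W)$, where $A_j$ is a monic polynomial of degree $j$ with $\mathbb EA_j(W)=0$. Its coefficients are continuous in the moments of $W$. In the limit, $\mathbb E[S\,\mathbb 1(U\le t)A_j(W)]=0$ for all dyadic $t$, and so $\mathbb E[SA_j(W)\mid U]=0$.

The polynomials $A_1,\dots,A_k$ span all mean-zero polynomials of degree at most $k$. The cumulants of $W$ of orders $3,\dots,k$ also vanish in the limit. The limit is therefore $k$-flat, contradicting Proposition 2.3. $\square$

**Lemma D.2.** The tensors (3.1) have Frobenius norm at most $C$. For $a,b\ge1$ with $a+b\le k$, the $d^a\times d^b$ reshaping of $\boldsymbol\kappa_{a+b}$ has operator norm at most $C$.

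*Proof.* For a symmetric tensor $\mathbf B$ with slices $\mathbf B_i$, we have $\partial_i\langle\mathbf B,\mathcal A_j\rangle=j\langle\mathbf B_i,\mathcal A_{j-1}\rangle$. Also $\mathbb E\mathcal A_j(\mathbf X)=0$ for $j\ge1$. Theorem B.2 and induction give

$$\mathbb E\langle\mathbf B,\mathcal A_j(\mathbf X)\rangle^2\le(j!)^2(CK)^j\|\mathbf B\|_F^2.$$

By Cauchy–Schwarz this proves the first claim. It also bounds the operator norm of the $d^a\times d^b$ matrix $\mathbb E[\mathcal A_a\otimes\mathcal A_b]$.

Let $\mathcal C$ be the cumulant generating function of $\mathbf X$. These matrices have generating function $\exp\{\mathcal C(\mathbf t+\mathbf t')-\mathcal C(\mathbf t)-\mathcal C(\mathbf t')\}$. Each is therefore a sum of products of cumulants, over the partitions of the $a+b$ indices in which every block contains both a row index and a column index. The one-block term is $\boldsymbol\kappa_{a+b}$. Every other term is, up to permuting rows and columns, a Kronecker product of reshaped cumulants of lower order. Induction on $a+b$ completes the proof. $\square$

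**Lemma D.3.** Let $\mathbf M=\mathbf B+\mathbf E$, where $\|\mathbf B\|_F\le C_1$, $\|\mathbf B^\top\mathbf w\|_2\ge c_1$ and $\|\mathbf E\|_{\rm op}\le c_1/4$. Then one of the $q=\lceil(4C_1/c_1)^2\rceil$ leading left singular vectors of $\mathbf M$ satisfies $|\mathbf v^\top\mathbf w|\ge\gamma:=c_1/(8C_1\sqrt q)$.

*Proof.* The singular values satisfy $\sigma_1\le2C_1$ and $\sigma_{q+1}\le C_1/\sqrt q+c_1/4\le c_1/2$. Let $\mathbf P$ project onto the span of the leading vectors. Then $3c_1/4\le\|\mathbf M^\top\mathbf w\|_2\le2C_1\|\mathbf P\mathbf w\|_2+c_1/2$, and the claim follows. $\square$

*Proof of Proposition 3.1.* We fix the constants in the following order.

1. Take $N_2$ from Lemma D.1(i) with $\delta=r_0$.
2. The map $(x,y)\mapsto x^2/y$ is Lipschitz on $\{|x|\le y\}$. By (B.1) there is thus $\delta\in(0,r_0)$ such that $|\Psi_{N_2}(\mathbf u)-\Psi_{N_2}(\boldsymbol\beta^*)|\le1/(4N_2)$ whenever $e(\mathbf u)\le\delta$.
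3. Take $N_1$ from Lemma D.1(ii) for this $\delta$.
4. Take $q,\gamma$ from Lemma D.3, with $c_1=1/(2N_1)$ and $C_1$ from Lemma D.2.
5. Take $\eta,R,s'$ from Lemma C.4, with $r=\sqrt2$ and $\nu r=\delta$. Put $\lambda=(4N_1)^{-1}(s+s')^{-k/2}$.

Assume for now that all estimates are accurate. Let $\mathbf u$ be a visited point with $e(\mathbf u)\ge\delta$, and let $\mathbf M$ be the tensor from Lemma D.1(ii). Its processed estimate $\widetilde{\mathbf M}$ is entrywise within $2\lambda$ of $\mathbf M$. Hence

$$|\langle\widetilde{\mathbf M},\mathbf w^{\otimes j}\rangle|\ge1/N_1-2\lambda\|\mathbf w\|_1^j\ge c_1.$$

If $\mathbf M$ has the form (3.1), then $\|\widetilde{\mathbf M}\|_F\le C_1$ by (B.2). Lemma D.3 with $\mathbf E=0$ gives a probe with $|\mathbf v^\top\mathbf w|\ge\gamma$.

If $\mathbf M=\boldsymbol\kappa_j$, then $\boldsymbol\kappa_j$ is feasible in step 1(b), so both reshapings of $\widetilde{\mathbf M}$ have operator norm at most $C_1$. Write

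$$\widetilde{\mathbf M}(\cdot,\cdot,\mathbf G)=G_0\mathbf B+\mathbf E_0,\qquad G_0=\langle\mathbf G,\mathbf w^{\otimes(j-2)}\rangle,\qquad\mathbf B=\widetilde{\mathbf M}(\cdot,\cdot,\mathbf w^{\otimes(j-2)}).$$

Then $\|\mathbf B\|_F\le C_1$ and $|\mathbf w^\top\mathbf B\mathbf w|\ge c_1$, and $\mathbf E_0$ is independent of $G_0\sim\mathcal N(0,1)$. For symmetric matrices $\mathbf B_i$ and independent standard normal $G_i$, one has [29, Chapter 4]

$$\mathbb E\Big\|\sum_iG_i\mathbf B_i\Big\|_{\rm op}\le\Big(2\log(2d)\,\Big\|\sum_i\mathbf B_i^2\Big\|_{\rm op}\Big)^{1/2}.$$

For the slices of $\widetilde{\mathbf M}$, the sum $\sum_i\mathbf B_i^2$ is the Gram matrix of the $d\times d^{j-1}$ reshaping. With Jensen's inequality this gives $\mathbb E\|\mathbf E_0\|_{\rm op}\le C_1\sqrt{2\log2d}$.

Since $\mathbb P(G_0\ge t)\ge e^{-t^2}/4$ for $t\ge0$, the event $\|\mathbf E_0/G_0\|_{\rm op}\le c_1/4$ has probability at least $d^{-C}$. Except with probability $\exp(-d^{A-C})$, it occurs for one of the $d^A$ draws. Lemma D.3 then again gives a probe with $|\mathbf v^\top\mathbf w|\ge\gamma$.

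By Lemma C.4, the final list contains a point with $e(\mathbf u)\le\delta$. Estimate $\Psi_{N_2}$ to accuracy $1/(4N_2)$. That point then scores at least $\Psi_{N_2}(\boldsymbol\beta^*)-1/(2N_2)$, while every point farther than $r_0$ from $\pm\boldsymbol\beta^*$ scores at most $\Psi_{N_2}(\boldsymbol\beta^*)-3/(4N_2)$. So $\widehat{\mathbf v}$ has the stated accuracy.

It remains to justify the accuracy of the estimates. Each estimated scalar is a locally Lipschitz function of boundedly many bounded means, of variables with bounded variance. By Chebyshev's inequality, its plug-in version on a group of size $C/\lambda^2$ is accurate with probability $3/4$. At most $d^C$ scalars are estimated, each at a point chosen before the data used for it are drawn. With $A$ large and $Q=C\log d$, the total failure probability is at most $1/(2d)$, and $Cs^k\log d$ observations are used.

Step 1(b) is a semidefinite program of polynomial size, and a solution within a constant factor suffices. When $k=2$ this step is absent, and the list has bounded length. $\square$

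# E Proofs for Second Step

Call $I$ *central* for $\mathbf u$ if the probability that $U$ falls on each side of $I$ lies in $[p_0,3p_0]$. Write $\mathbf F_l=\mathbf F_{\psi_l}$.

**Lemma E.1.** There are $p_0,N_3,r_1,c_3,C_3$, depending only on $(c_0,K)$, such that if $e(\mathbf u)\le r_1$ and $I$ is central for $\mathbf u$, then

$$\max_{l\le N_3}\|\mathbf F_l(\mathbf u)\|_2\le C_3\,e(\mathbf u),\qquad\max_{l\le N_3}|\mathbf w^\top\mathbf F_l(\mathbf u)|\ge c_3\,e(\mathbf u).$$

*Proof.* Put $\tau=\tan\theta$, $U_\tau=U+\tau W$ and $\tilde g(t)=g(t\cos\theta)$, so that $g(Z)=\tilde g(U_\tau)$. For a unit vector $\mathbf v$, let $V=\mathbf X^\top\mathbf v$ and $\Sigma_V(t)=\rho_U(t)\mathrm{Cov}(V,W\mid U=t)$. Apply Lemma C.2 to the pairs $(\psi_l,V)$ and $(\psi_lM_V/\rho_U,1)$, and subtract. The zeroth-order terms cancel, which leaves

$$\mathbf v^\top\mathbf F_l(\mathbf u)=-\tau\int\tilde g\,(\psi_l\Sigma_V)'+O(\tau^2).\tag{E.1}$$

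Since $\|\Sigma_V\|_I\le C$, the upper bound follows for any fixed $p_0$ and $N_3$.

For the lower bound, let $\rho_\tau$ be the density of $U_\tau$. On $I$, define $\Lambda(t)=(t^2\cos^2\theta-\mu)\rho_\tau(t)$, with $\mu$ chosen so that $\int_I\Lambda=0$. Then

$$\int_I\tilde g\Lambda=\mathbb P(U_\tau\in I)\,\mathrm{Cov}(g(Z),Z^2\mid U_\tau\in I).$$

For small $r_1$, (B.1) gives $\mathbb P(U_\tau\notin I)\le7p_0$. By Cauchy–Schwarz the last display then differs from $\mathrm{Cov}(Y,Z^2)$ by at most $C\sqrt{p_0}$, with $C$ depending only on $K$. Fix $p_0$ so small that $|\int_I\tilde g\Lambda|\ge c_0/2$.

Define $\psi(t)=\Sigma_W(t)^{-1}\int_{a_-}^t\Lambda$. This function vanishes at both ends of $I$, and $(\psi\Sigma_W)'=\Lambda$. By Lemma C.1, $\|\psi\|_I\le C$, and the length of $I$ lies between $c$ and $C$. Two integrations by parts show that the sine coefficients of $\psi$ satisfy $|b_l|\le C/l^2$. The remainder $\psi-\sum_{l\le N_3}b_l\psi_l$ and its derivative thus have $L^2$ norm at most $CN_3^{-1/2}$. For large $N_3$,

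$$\sum_{l\le N_3}|b_l|\,\Big|\int\tilde g\,(\psi_l\Sigma_W)'\Big|\ge c_0/4.$$

One of these integrals is therefore at least $c$ in absolute value. Now use (E.1) with $\mathbf v=\mathbf w$, and decrease $r_1$ to absorb the $O(\tau^2)$ term. $\square$

**Lemma E.2.** If $I$ is central for $\mathbf u$ and $l\le N_3$, then each coordinate of (3.3) with $\psi=\psi_l$ has mean squared error at most $C/m$ as an estimate of the corresponding coordinate of $\mathbf F_l(\mathbf u)$.

*Proof.* Fix a coordinate $j$. Let $n_B$ be the bin counts, and put $c_B=\mathrm{Cov}(Y,X_j\mid U\in B)$. By Lemma C.1, $\mathbb E[X_j^2\mid U\in B]\le C$, and $t\mapsto\mathbb E[X_j\mid U=t]$ is $C$-Lipschitz on $I$.

Condition on the bin of every observation. The inner sum in (3.3) is $(n_B-1)_+$ times a U-statistic with kernel $\frac12(Y-Y')(X_j-X_j')$. It has mean $(n_B-1)_+c_B$ and variance at most $Cn_B$, and different bins are independent. The total conditional mean $\sum_B\psi_l(t_B)(n_B-1)_+c_B$ changes by at most $C$ when one observation moves. By the Efron–Stein inequality its variance is at most $Cm$. Hence (3.3) has variance at most $C/m$.

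Since $|\mathbb E(n_B-1)_+/m-\mathbb P(U\in B)|\le1/m$, the mean of (3.3) is within $C/\sqrt m$ of

$$\sum_B\psi_l(t_B)\,\mathbb E\big[Y(X_j-\mathbb E[X_j\mid U\in B])\mathbb 1(U\in B)\big].$$

The bins have width at most $C/\sqrt m$, and both $\psi_l$ and $\mathbb E[X_j\mid U=\cdot]$ are Lipschitz. This sum is therefore within $C/\sqrt m$ of the target. $\square$

*Proof of Proposition 3.2.* Choose $r_0\le r_1/3$ so small that the bound (B.1) is at most $p_0/2$ at distance $4r_0$. By the Dvoretzky–Kiefer–Wolfowitz inequality, except with probability $1/(4d)$, the interval $I$ is central for every $\mathbf u$ with $e(\mathbf u)\le3r_0$.

Set $\gamma=c_3/(2C_3)$ and $\nu=c_3/(8C_3)$, and take $\eta,R,s'$ from Lemma C.4. At scale $r$, put $\lambda=c_3\nu r/(4\sqrt{s+s'})$. If the estimates at $\mathbf u$ are accurate and $e=e(\mathbf u)\le3r$, then (B.2) and Lemma E.1 give

$$\max_l\|\widetilde{\mathbf F}_l\|_2\le C_3e,\qquad\text{and, if }e\ge\nu r,\qquad\max_l|\mathbf w^\top\widetilde{\mathbf F}_l|\ge c_3e/2.$$

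Suppose that $e(\mathbf u_i)\le r$. Then Lemma C.4 applies, and the list contains a point with $e\le\nu r$. That point is within $2r$ of $\mathbf u_i$, and its criterion is at most $c_3r/8$. Every competitor has $e\le3r$, and those with $e\ge r/2$ have criterion at least $c_3r/4$. Thus $e(\mathbf u_{i+1})\le r/2$. By induction, $e(\widehat{\boldsymbol\beta})\le2^{-T-1}r_0$.

Iteration $i$ estimates at most $Cd$ scalars. Use $Q=C(\log d+T-i)$ groups in it. By Lemma E.2, the failure probabilities sum to at most $1/(4d)$. The number of observations used is at most

$$C\sum_{i=0}^T4^is\,(\log d+T-i)\le C4^Ts\log d.$$

The largest admissible $T$ therefore satisfies $2^{-T}\le C\sqrt{s\log d/n}$. The lists have bounded length, so the cost is $O(nd)$. $\square$

*Proof of Theorem 3.3.* Apply Proposition 3.1 with the $r_0$ of Proposition 3.2, which does not depend on $s'$. Use in both algorithms the larger of the two required values of $s'$, and add the two failure probabilities. $\square$

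# F Proof of the Lower Bound

Let $h_j$ be the orthonormal Hermite polynomials.

**Lemma F.1.** There is $C_0$ such that, for every $k\ge2$ and $\omega=\sqrt{C_0k}$, there is a density $q=\phi(1+p)$ with $|p|,|p'|,|p''|\le e^{-k}/100$ and

$$\int w^je^{\mathrm il\omega w}q(w)\,dw=m_j\,\mathbb 1(l=0),\qquad0\le j\le k,\quad l\in\{0,\pm1,\pm2\}.\tag{F.1}$$

*Proof.* Put $f_{jl}(w)=h_j(\sqrt2w)e^{\mathrm il\omega w}$. Then (F.1) is equivalent to

$$\int f_{jl}\,p\,\phi=-\mathbb 1(l\ne0)\int f_{jl}\,\phi.$$

We look for $p=e^{-w^2/2}\sum a_{jl}\overline{f_{jl}}$. With $G\sim\mathcal N(0,1)$, the resulting linear system has matrix entries

$$2^{-1/2}\,\mathbb E\big[h_j(G)h_{j'}(G)e^{\mathrm i(l-l')\omega G/\sqrt2}\big].$$

Its diagonal blocks, where $l=l'$, equal $2^{-1/2}\mathbf I$.

We have $\mathbb Eh_j(G)e^{\mathrm itG}=(\mathrm it)^je^{-t^2/2}/\sqrt{j!}$. By Cauchy–Schwarz, every polynomial $P$ of degree at most $2k$ therefore satisfies

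$$|\mathbb EP(G)e^{\mathrm itG}|\le2^ke^{-t^2/4}\|P\|_{L^2(\phi)}.$$

Hypercontractivity gives $\|h_jh_{j'}\|_{L^2(\phi)}\le3^k$, and the Hermite multiplication formula gives $\|h_j(\sqrt2\,\cdot)\|_{L^2(\phi)}\le2^k$. All entries outside the diagonal blocks, and all right-hand sides, are thus at most $6^ke^{-C_0k/8}$ in modulus. For large $C_0$ the system has a solution with $\sum|a_{jl}|\le e^{-C_0k/10}$.

The Hermite functions $h_j(\sqrt2w)e^{-w^2/2}$ are uniformly bounded. By their recurrence, their first two derivatives are $O(\sqrt k)$ and $O(k)$. This gives the bounds on $p$ for large $C_0$. Finally, (F.1) is invariant under conjugation, so we may replace $p$ by its real part. $\square$

*Proof of Theorem 4.1.* (i) Let $\alpha=c/\omega^2$ with $c$ small, and give $(U,W)$ the density

$$\rho(u,w)=\phi(u)\,q(w)\,\{1-\alpha\cos u\,\cos(\omega(u+w))\}.$$

By (F.1), $U$ is standard normal and $\mathbb E[W^j\mid U]=m_j$ for $j\le k$. In particular $\rho$ is centered and isotropic. For small $c$, the Hessian of $-\log\rho$ is within $1/2$ of the identity in operator norm.

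Under $\mathbb P_{\mathbf w}$, let $(X_1,\mathbf X^\top\mathbf w)=(U,W)$, and let the component of $\mathbf X$ orthogonal to $\mathbf e_1$ and $\mathbf w$ be an independent standard Gaussian. Let $Y=\pm1$ have conditional mean $\cos(\omega(U+W))$, which is a function of $Z=(U+W)/\sqrt2$. Under $\mathbb P_0$, let $\mathbf X$ be standard Gaussian, and let $Y=\pm1$ have conditional mean $-\frac\alpha2\cos X_1$. Both models have the form (1.1), with a uniform $\varepsilon$.

Since $\cos^2x=(1+\cos2x)/2$, (F.1) gives, for $j\le k$ and $y=\pm1$,

$$\int w^j\rho(u,w)\{1+y\cos(\omega(u+w))\}\,dw=m_j\,\phi(u)\Big(1-\frac{\alpha y}2\cos u\Big).\tag{F.2}$$

So $(X_1,Y)$ has the same law in all the models, and given this pair, $W$ has $k$ standard normal moments.

Because $\mathrm{Cov}(\cos U,U^2)=-e^{-1/2}$, the covariance in (1.2) equals $\alpha e^{-1/2}/2$ under $\mathbb P_0$ and $\alpha e^{-1/2}/4$ under $\mathbb P_{\mathbf w}$. The latter has the form $c_*/k$, which defines $c_*$, and it is at least $c_0$. The ratio of the design density to the Gaussian one is $1\pm O(1/k)$.

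(ii) The likelihood ratio $L_{\mathbf w}=d\mathbb P_{\mathbf w}/d\mathbb P_0$ of one observation is at most $3$. Expand it as

$$L_{\mathbf w}=\sum_j\zeta_j(X_1,Y)\,h_j(\mathbf X^\top\mathbf w),\qquad\mu_j:=\mathbb E_0\zeta_j^2.$$

By (F.2), $\zeta_0=1$ and $\mu_1=\dots=\mu_k=0$. Also $\sum_{j\ge1}\mu_j\le2$.

Let $L^{\le D}$ be the projection of the averaged $n$-sample likelihood ratio onto the functions that have degree at most $D$ in coordinates $2,\dots,d$ and depend arbitrarily on the pairs $(X_{i1},Y_i)$. By orthogonality, for independent uniform $\mathbf w,\mathbf w'\in\mathcal W$,

$$\|L^{\le D}\|_{L^2(\mathbb P_0)}^2=\sum_{j_1+\dots+j_n\le D}\ \prod_{i=1}^n\mu_{j_i}\ \mathbb E(\mathbf w^\top\mathbf w')^{j_1+\dots+j_n}.$$

A nonzero term of total degree $t$ has at most $t/k$ nonzero indices. The products of total degree $t$ therefore sum to at most $2^t(2n)^{t/k}$.

Let $H$ be the size of the intersection of the two supports, so that $0\le\mathbf w^\top\mathbf w'\le2H/s$. The $i$th factorial moment of $H$ is at most $(s^2/d)^i$, and hence $\mathbb EH^t\le t^ts^2/d$. For $n\le(s/(16D))^k$ we obtain

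$$\|L^{\le D}\|_{L^2(\mathbb P_0)}^2-1\le\frac{s^2}d\sum_{t=1}^D\Big(\frac{4D(2n)^{1/k}}s\Big)^t\le\frac{s^2}d.$$

The claim follows by Cauchy–Schwarz.

(iii) We have $\mathbb P(H\ge D)\le(s^2/d)^D$. A random choice therefore yields $M=\lfloor(d/s^2)^{D/2}\rfloor$ members of $\mathcal W$ whose supports overlap pairwise in fewer than $D$ coordinates. Let $\tau=2(2D/s)^{k/2}$. For two different members,

$$|\mathbb E_0(L_{\mathbf w}-1)(L_{\mathbf w'}-1)|\le2(2D/s)^k=\tau^2/2,\qquad\mathbb E_0(L_{\mathbf w}-1)^2\le2.$$

Suppose that the expectation of a query differs from its value under $\mathbb P_0$ by more than $\tau$ for $m$ of these members. Sum the functions $L_{\mathbf w}-1$ with the signs of these differences and apply Cauchy–Schwarz. This gives $m^2\tau^2\le2m+m^2\tau^2/2$, so $m\le4/\tau^2\le s^k$.

Now answer every query with its expectation under $\mathbb P_0$. If the algorithm makes fewer than $M/(4s^k)$ queries, then for some member $\mathbf w$ all answers are also valid under $\mathbb P_{\mathbf w}$ with probability at least $3/4$. With probability at least $2/3+3/4-1>1/3$, the algorithm then returns a vector within $1/3$ of $\pm\mathbf e_1$ under $\mathbb P_{\mathbf w}$. Such a vector is farther than $1/3$ from $\pm(\mathbf e_1+\mathbf w)/\sqrt2$, which contradicts the assumed success probability. $\square$
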